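# The Exact Trade-off between Privacy, Utility and Efficiency in Partially Encrypted Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A client in federated learning can protect its update by distorting it, which costs utility, or by encrypting it, which costs efficiency. The No-Free-Lunch theorem of Zhang, Kang, Chen, Fan and Yang bounds a weighted sum of privacy leakage, utility loss and efficiency reduction from below. We determine the best possible theorem of this form for Gaussian updates, over all mechanisms in which the server combines plaintext and encrypted numbers linearly.

Let $m$ be the dimension, $\xi$ the maximum leakage of the unprotected update, and $c$ the size of a ciphertext. When $\xi,c\to\infty$ and $c\xi=o(m)$, the worst-case achievable region is asymptotically the half-space

$$\epsilon_p+\epsilon_u+\frac{\epsilon_e}{\sqrt{2cm}}\ \ge\ \sqrt{2\xi}.$$

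Here $\epsilon_p^2/2$ is the leaked mutual information, $\epsilon_u$ is the root-mean-square distortion, and $\epsilon_e$ is the upload overhead. Lossless aggregation with vanishing leakage therefore costs $(2+o(1))\sqrt{cm\xi}$, against $cm$ for full encryption. If only ciphertexts are counted, $(2+o(1))\xi$ of them are necessary and sufficient, whatever the dimension.

## 1 Introduction

Federated learning (FL) lets clients train a joint model by exchanging updates instead of data. A semi-honest server may still infer private information from an update, so clients apply a protection mechanism. Randomization and compression change the aggregate. Additively homomorphic encryption preserves it, but replaces every coordinate by a long ciphertext.

Zhang et al. [1] expressed this tension as a No-Free-Lunch (NFL) theorem: a weighted sum of privacy leakage, utility loss and efficiency reduction is at least a constant. Their weights are proportional to $e^{2\xi}-1$, where $\xi$ bounds the log-ratio of posterior to prior for the unprotected update. The weights also depend on the mechanism, through constants that two assumptions require to be positive. No mechanism is shown to attain the bound, and the assumption on utility fails for Paillier encryption [1, Table 4].

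This leads to the following question: *at a given maximum leakage $\xi$, what are the true exchange rates between privacy, utility and efficiency?* We answer it for Gaussian updates, the model used for randomization in [1]. We keep the parameter $\xi$ and the linear form of the theorem. Our measures of the three costs differ from those of [1], as Section 3.3 explains.

The paper makes three contributions.

- We give an **exact NFL theorem** (Theorem 4.6). On one instance, every mechanism lies above the plane in the abstract. On every instance, every point above that plane is attained. Both statements hold up to a factor $1+o(1)$, and the private information may be arbitrary.
- We determine **how many numbers must be encrypted** (Theorem 4.5). Suppose the client encrypts $k$ linear coefficients and spends $b\gg k$ nats of plaintext to name their subspace. Lossless aggregation with vanishing leakage has the sharp threshold $k(1-e^{-2b/m})=2\xi$. The threshold is the same for mutual information and for the Jensen–Shannon divergence.
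- We compare the **standard mechanisms** with the optimum (Section 5). A subspace fixed in advance needs $(1-o(1))m$ ciphertexts. Any rule that selects coordinates needs $\Omega(\sqrt{m\xi/\ln m})$. The optimum is $(2+o(1))\xi$.

The optimal mechanism is an information-theoretic construction, and we do not claim that it runs in polynomial time.

## 2 Related Work

### 2.1 Partial Encryption in Federated Learning

FedML-HE [5] and MaskCrypt [6] encrypt selected coordinates and send the others in plaintext. DictPFL [7] trains and encrypts one factor of a decomposition of the weights. The privacy analysis in [5] adds Laplace noise to the exposed coordinates and applies composition. The work [8] bounds the reconstruction error under selective encryption, and [9] studies the three-way trade-off through empirical attacks. Outside FL, Ye, Cho and El Rouayheb [10] obtain perfect privacy by erasing coordinates in a data-dependent way. We know of no earlier result that determines the least number of ciphertexts over all linear mechanisms, even up to a constant factor.

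### 2.2 Privacy-Utility-Efficiency Trade-off

The theorem of [1] extends the privacy-utility theorem of [2]. Later work tunes the parameters of given mechanisms [3] and treats other divergences [4]. Chen, Kairouz and Özgür [11] settle a three-way trade-off under local differential privacy, without encryption. The part of our region that uses no ciphertexts is essentially known. It reflects Gaussian isoperimetry and transport inequalities [13, 14, 15], and jointly Gaussian secrets are treated in [12]. Our contribution is the efficiency term and its combination with the other two.

Several of our tools come from elsewhere. Lemma 4.3 is a variant of Neeman's multidimensional form [16] of Borell's noise stability theorem. We allow negative correlations, and the proof follows the method of [16, 17]. The random codebook is a likelihood encoder [18], and related encoders have been used to compress private mechanisms [19]. Raz [20] and Klartag and Regev [21] studied how random subspaces sample subsets of the sphere. The geometry behind our $\sqrt m$ rate also appears in Raz's protocol for the vector-in-subspace problem.

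## 3 A Framework for Partially Encrypted Federated Learning

### 3.1 Notations

Logarithms are natural and lengths are measured in nats. We write $\gamma$ for the standard Gaussian measure on $\mathbb R^m$, $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$. The Euclidean norm is $|\cdot|$.

| Notation | Meaning |
|---|---|
| $D$ | Private information of the client |
| $W,\ \widehat W$ | Original update, and the update that enters the aggregate |
| $S$ | View of the server |
| $\xi$ | Maximum leakage of $W$ about $D$ |
| $k,\ b$ | Expected number of ciphertexts, expected header length |
| $c$ | Size of one ciphertext |

We study one client in one round. With independent clients, the bounds apply to each client separately.

**Definition 3.1 (Instance).** An $(m,\xi)$-instance is a pair $(D,W)$, with $D$ in a Polish space and $W\sim\gamma$, such that for all $d$,
$$e^{-\xi}\le \frac{dP_{W|D=d}}{d\gamma}\le e^{\xi}.$$

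By Bayes' rule this density is the ratio of posterior to prior, so $\xi$ is the parameter of [1]. Any known nondegenerate Gaussian law reduces to $\gamma$ by an affine map. Distortion is then measured in the Mahalanobis norm.

### 3.2 Protection Mechanisms

**Definition 3.2 (Mechanism).** Let $R$ be public randomness independent of $(D,W)$. From $(D,W,R)$ and private coins, the client computes, in any way:

- a *header* $H$, which is a word of a binary prefix code;
- a *plaintext* $Z\in\mathbb R^m$;
- a vector of *coefficients* $\theta\in\mathbb R^\kappa$.

The pair $(R,H)$ determines $\kappa$ and a matrix $A\in\mathbb R^{m\times\kappa}$. The client uploads $H$, $Z$ and one ciphertext for each coefficient. By additive homomorphism, the server forms an encryption of
$$\widehat W=Z+A\theta$$
and adds it to the encrypted aggregate. Its view is $S=(R,H,Z)$.

Encryption is treated as ideal and arithmetic as exact. The server has neither the secret key nor the decrypted aggregate.

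**Example:** Randomization and compression have $\kappa=0$. Full Paillier encryption has $A=I_m$ and $Z=0$. In selective encryption, the columns of $A$ are coordinate vectors and $H$ lists their positions.

### 3.3 Privacy Leakage, Utility Loss and Efficiency Reduction

**Definition 3.3 (Privacy Leakage).**
$$\epsilon_p=\sqrt{2I(D;S)}=\sqrt{2\,\mathbb E\,\mathrm{KL}(P_{D|S}\|P_D)},\qquad \epsilon_{\rm JS}=\sqrt{\mathbb E\,\mathrm{JS}(P_{D|S}\|P_D)}.$$

The standard inequalities $\frac12\mathrm{TV}^2\le \mathrm{JS}\le\frac12\mathrm{KL}$ give
$$\mathbb E\,\mathrm{TV}(P_{D|S},P_D)\le\sqrt2\,\epsilon_{\rm JS},\qquad \epsilon_{\rm JS}\le\epsilon_p/2. \tag{1}$$

**Remark:** In [1], the adversary's belief is averaged over messages before the divergence is taken. For an adversary who knows the mechanism and applies Bayes' rule, that average always equals the prior. We therefore take the divergence first.

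**Definition 3.4 (Utility Loss).** $\epsilon_u=(\mathbb E|\widehat W-W|^2)^{1/2}$.

For a 1-Lipschitz utility function, the loss of the averaged model in the sense of [1] is at most the clients' average $\epsilon_u$. A mechanism with $\epsilon_u=0$ is called *lossless*. It preserves every utility function.

**Definition 3.5 (Efficiency Reduction).** Let $k=\mathbb E\kappa$, and let $b$ be the expected length of $H$. Then $\epsilon_e=ck+b$.

This is the upload in excess of one plaintext vector. No credit is given for shortening that vector.

### 3.4 The Goal of the Protector

The protector has a budget for each cost and seeks a mechanism that meets all of them. We ask which budgets can be met on every $(m,\xi)$-instance. Asymptotic statements refer to sequences of parameters with
$$\xi\to\infty,\qquad \xi=o(m).$$
All $o(\cdot)$ terms are uniform over instances and mechanisms.

## 4 An Exact No Free Lunch Theorem

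The protection bought by $k$ ciphertexts and $b$ nats of header turns out to be
$$s(k,b)=\sqrt{k\,(1-e^{-2b/m})}\ \le\ \min\Big\{\sqrt k,\ \sqrt{2kb/m}\Big\}.$$

### 4.1 Lower Bounds

The first lemma holds in every dimension. The proofs for this subsection are in Appendix A.

**Lemma 4.1.** Let $D$ and $W$ each have law $\gamma$, with any joint law such that $I_0=I(D;W)<\infty$. Every mechanism satisfies
$$\epsilon_p+\epsilon_u+s(k,b+I_0)\ \ge\ \frac{\mathbb E\langle D,W\rangle}{\sqrt m}.$$

For the signal-plus-noise model $W=aD+\sqrt{1-a^2}\,N$, with $0<a<1$ and independent $N\sim\gamma$, the right side equals $\sqrt{m(1-e^{-2I_0/m})}$. That model has unbounded maximum leakage, so we use a bounded analogue.

Choose $t$ so that the cap $\{v\in\mathbb S^{m-1}:v_1\ge t\}$ has normalized measure $e^{-\xi}$. The *cone instance* has density
$$e^{-\xi}+(e^\xi-1)\,\mathbf 1\{\langle d,w\rangle\ge t|d||w|\}$$
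with respect to $\gamma\otimes\gamma$. Both marginals are $\gamma$ and the density lies in $[e^{-\xi},e^\xi]$, so this is an $(m,\xi)$-instance.

**Lemma 4.2.** On the cone instance, $\mathbb E\langle D,W\rangle\ge(1-o(1))\sqrt{2\xi m}$, and every mechanism satisfies
$$\min\{\epsilon_p,\ 2\sqrt\xi\,\epsilon_{\rm JS}\}+\epsilon_u+s(k,b+\xi+1)\ \ge\ (1-o(1))\sqrt{2\xi}.$$

**Remark:** If $A$ may depend on the whole view, including $Z$, both lemmas remain true with $\sqrt k$ in place of $s$.

The intuition is as follows. The secret is a direction along which $W$ is displaced by $\sqrt{2\xi}$. A $k$-dimensional subspace that reveals nothing about this direction has overlap about $\sqrt{k/m}$ with it. To absorb the displacement, the encrypted part must have length $\sqrt{2\xi m/k}$. Naming a subspace that contains so much of $W$ costs at least about half the squared length, which is $m\xi/k$ nats.

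### 4.2 A Matching Mechanism

We let the server see a random affine subspace whose law hardly depends on $D$. The encrypted coefficients locate the update inside it. This requires the subspace to meet every set on which $P_{W|D=d}$ could be concentrated. The next lemma reduces that question to a scalar Gaussian process. The proofs for this subsection are in Appendix B.

**Lemma 4.3.** Let $M,M'$ be $q\times q$ correlation matrices with $|M_{ij}|\le M'_{ij}$ for all $i,j$. Let $W_1,\dots,W_q\in\mathbb R^m$ be centered and jointly Gaussian with $\mathbb E W_iW_j^{\top}=M_{ij}I_m$, and let $G\sim\mathcal N(0,M')$. For every Borel set $B$ with $\gamma(B)=\bar\Phi(x)$,
$$\Pr(W_i\in B\text{ for some }i)\ \ge\ \Pr(\max_i G_i>x).$$

The mechanism has four parameters: an integer $n\ge1$, a finite nonempty set $\Theta\subset\mathbb S^{n-1}$, a radius $r\in[0,1)$, and a distortion $u\ge0$. Put
$$\rho=\sqrt{1-r^2},\qquad \sigma=\sqrt{1-r^2/2},\qquad b_0=m\ln(1/\rho),\qquad x_0=\bar\Phi^{-1}(e^{-\xi})\le\sqrt{2\xi}.$$
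Let $g$ and the entries of $\Gamma\in\mathbb R^{n\times n}$ be independent standard normals. Define
$$G_\theta=\sigma g+\frac r{\sqrt2}\,\theta^\top\Gamma\theta,\qquad \Psi(x)=\Pr\Big(\max_{\theta\in\Theta}G_\theta>x\Big),\qquad \ell=-\ln\Psi(x_0-u). \tag{2}$$
Each $G_\theta$ is standard normal, so $0\le\ell\le\xi$.

**Lemma 4.4.** Suppose $m\ge2$ and $T:=\ell+\ln|\Theta|+\ln m\le m/2$. Every $(m,\xi)$-instance admits a mechanism with $|\widehat W-W|\le u$ almost surely and
$$I(D;S)\le \ell+\frac{2+3\ln m}{m},\qquad k\le n+3,\qquad b\le b_0+2\sqrt{2b_0T}+3T+2 .$$

**Remark:** The proof uses only $P_{W|D=d}\le e^\xi\gamma$. The mechanism does not depend on the prior of $D$, and the marginal law of $W$ need not be Gaussian.

### 4.3 Trade-off between Ciphertexts and Header

In the next two theorems, $\delta\in(0,1)$ is fixed and the nonnegative budgets may vary along the sequence. The conclusions hold far enough along it. The proofs are in Appendix C.

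**Theorem 4.5.** Consider budgets of $k=o(m)$ ciphertexts and $b$ nats of header.

1. On the cone instance, every mechanism within these budgets satisfies
$$\min\{\epsilon_p,\ 2\sqrt\xi\,\epsilon_{\rm JS}\}+\epsilon_u+s(k,b)\ \ge\ (1-o(1))\sqrt{2\xi}.$$
2. Suppose $k=o(b)$ and $p+u+s(k,b)\ge(1+\delta)\sqrt{2\xi}$. Suppose also that $p=0$ or $b=o(m)$. Then every $(m,\xi)$-instance admits a mechanism within these budgets with $\epsilon_p\le p+o(1)$ and $\epsilon_u\le u$.

### 4.4 Trade-off between Privacy, Utility and Efficiency

For a given total overhead, it is asymptotically optimal to spend half on ciphertexts and half on the header. This gives our main result.

**Theorem 4.6 (Exact NFL theorem for privacy, utility and efficiency).** Let $\xi\to\infty$, $c\to\infty$ and $c\xi=o(m)$.

1. On the cone instance, every mechanism satisfies
$$\epsilon_p+\epsilon_u+\frac{\epsilon_e}{\sqrt{2cm}}\ \ge\ (1-o(1))\sqrt{2\xi}.$$
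The same holds with $2\sqrt\xi\,\epsilon_{\rm JS}$ in place of $\epsilon_p$.
2. If $p+u+E/\sqrt{2cm}\ge(1+\delta)\sqrt{2\xi}$, then every $(m,\xi)$-instance admits a mechanism with
$$\epsilon_p\le p+o(1),\qquad \epsilon_u\le u,\qquad \epsilon_e\le E.$$

Thus none of the three weights in the displayed inequality can be lowered, and its right side cannot be raised. By (1), part 2 with $p=0$ also gives $\epsilon_{\rm JS}\to0$. So the line $\epsilon_u+\epsilon_e/\sqrt{2cm}=\sqrt{2\xi}$ is the sharp threshold for vanishing Jensen–Shannon leakage as well.

**Remark:** The work [1] asks whether all three costs can be infinitesimal at once. In absolute terms they cannot, by part 1. Relative to the size of the update they can. Part 2 gives vanishing leakage, no utility loss, and an overhead of $(2+o(1))\sqrt{c\xi/m}\to0$ per coordinate.

## 5 Applications

We now compare the four mechanisms of [1] with the optimum. All lower bounds are on the cone instance, and the proofs are in Appendix D.

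### 5.1 Randomization and Compression Mechanisms

**Theorem 5.1.**

1. Adding independent $\mathcal N(0,vI_m)$ noise gives $\epsilon_u=\sqrt{vm}$ and $\epsilon_p\ge(1-o(1))\sqrt{2\xi/(1+v)}$.
2. Keeping an expected fraction $a$ of the coordinates, chosen independently of $(D,W)$, and zeroing the rest gives $\epsilon_u=\sqrt{(1-a)m}$ and $\epsilon_p\ge(1-o(1))\sqrt{2a\xi}$.

Both mechanisms need $\epsilon_u=\Omega(\sqrt m)$ merely to halve $\epsilon_p$. An optimal distortion makes the leakage vanish at $\epsilon_u=(1+o(1))\sqrt{2\xi}$.

### 5.2 Paillier Homomorphic Encryption

Here $c$ is twice the logarithm of the Paillier modulus, so it grows with the security parameter.

**Theorem 5.2.** The worst-case cost of a lossless mechanism with $\epsilon_{\rm JS}\to0$ is as follows. The same holds for $\epsilon_p\to0$.

| Encrypted subspace | Cost |
|---|---|
| Independent of the data | $k=(1-o(1))\,m$ |
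| Spanned by adaptively chosen vectors of a public basis | $k=\Omega(\sqrt{m\xi/\ln m})$ |
| Named with one bit per coordinate | $k=(8/3+o(1))\,\xi$ |
| Named with a header of any length | $k=(2+o(1))\,\xi$ |
| Chosen to minimize $\epsilon_e$, with $c\to\infty$ and $c\xi=o(m)$ | $\epsilon_e=(2+o(1))\sqrt{cm\xi}$ |

The second row is a lower bound only. Every other row is both necessary and sufficient.

### 5.3 Secret Sharing Mechanism

No efficiency bound for secret sharing is given in [1]. Our lower bounds use only that $\widehat W-Z$ lies in the column space of $A$. They therefore apply to real additive masks confined to a subspace known to the server, however the masks are later removed. For lossless aggregation with vanishing leakage, the expected dimension of that subspace must be at least $(2-o(1))\xi$. It must be $(1-o(1))m$ if the subspace is independent of the data.

## 6 Conclusion and Future Work

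For Gaussian updates and linear recombination, the linear form of the NFL theorem proposed in [1] is asymptotically exact, and we have identified its weights. The number of ciphertexts needed is governed by the information in the update, not by its dimension.

Several questions remain open.

- Our mechanism uses $D$, the law $P_{W|D=d}$ and an exponentially large codebook. A polynomial-time version would be valuable.
- We have not determined the sharp constants for bounded $\xi$ or bounded $c$.
- We count only the upload in one round, and the server must not see the decrypted aggregate. Other costs and stronger adversaries need a separate analysis.
- The lower bounds do not cover nonlinear processing of ciphertexts, or masks that rely on modular wrap-around.

## Appendix A. Analysis of the Lower Bounds

We may assume $\epsilon_u<\infty$. Let $\Pi$ be the orthogonal projection onto the column space of $A$, and let $\Pi^\perp=I_m-\Pi$. Then $\Pi$ is a function of $(R,H)$, and $\Pi^\perp\widehat W=\Pi^\perp Z$ is a square-integrable function of $S$.

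For any random variable $U$, the Gaussian rate-distortion bound gives $\mathbb E|W-\mathbb E[W|U]|^2\ge me^{-2I(W;U)/m}$. Equivalently,
$$\mathbb E\big|\mathbb E[W|U]\big|^2\le m\big(1-e^{-2I(W;U)/m}\big). \tag{3}$$
Since $H$ is a word of a prefix code and $R$ is independent of $(D,W)$,
$$I(W;D,R,H)=I(W;D)+I(W;H\mid D,R)\le I(D;W)+b. \tag{4}$$

### A.1 Proof of Lemma 4.1

Assume $\epsilon_p<\infty$. Talagrand's inequality [14] states that any law $P$ on $\mathbb R^m$ can be coupled with $\gamma$ at mean squared distance at most $2\,\mathrm{KL}(P\|\gamma)$. Apply it to $P_{D|S}$. On an enlarged probability space, we obtain $D^0$ such that
$$D^0\sim\gamma,\qquad D^0\text{ is independent of }S,\qquad \mathbb E|D-D^0|^2\le\epsilon_p^2. \tag{5}$$
In particular, $\mathbb E|\Pi D^0|^2=\mathbb E\operatorname{rank}\Pi\le k$.

Let $\overline W=\mathbb E[W\mid D,R,H]$ and $W'=\Pi\overline W+\Pi^\perp W$. Since $\Pi\overline W=\mathbb E[\Pi W\mid D,R,H]$, we have $\mathbb E\langle D,W\rangle=\mathbb E\langle D,W'\rangle$ and $\mathbb E|W'|^2\le m$. Now write
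$$\langle D,W'\rangle=\langle D-D^0,W'\rangle+\langle\Pi D^0,\overline W\rangle+\langle D^0,\Pi^\perp(W-\widehat W)\rangle+\langle D^0,\Pi^\perp Z\rangle. \tag{6}$$
By Cauchy–Schwarz and (3)–(5), the first three terms have expectations at most $\sqrt m\,\epsilon_p$, $\sqrt m\,s(k,b+I_0)$ and $\sqrt m\,\epsilon_u$, respectively. The last term has mean zero by independence. Dividing by $\sqrt m$ proves the lemma. ∎

### A.2 Proof of Lemma 4.2

**The correlation of the cone instance.** Let $\Lambda=\sqrt{2\xi m}$. We first show that
$$\mathbb E\,(\Lambda-\langle D,W\rangle)_+=o(\Lambda). \tag{7}$$
For large $\xi$ we have $0<t<1$. Let $g'$ be standard Gaussian in $\mathbb R^{m-1}$. Since $\bar\Phi$ is convex and decreasing on $[0,\infty)$,
$$e^{-\xi}=\mathbb E\,\bar\Phi\Big(\frac{t|g'|}{\sqrt{1-t^2}}\Big)\ge\bar\Phi\Big(\frac{t\sqrt m}{\sqrt{1-t^2}}\Big).$$
Hence $t\ge t':=x_0/\sqrt{m+x_0^2}$. As $x_0=(1-o(1))\sqrt{2\xi}$ and $\xi=o(m)$, we have $t'm=(1-o(1))\Lambda$.

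The instance is a mixture. With probability $e^{-\xi}$, $D$ and $W$ are independent. Otherwise $\langle D,W\rangle\ge t'|D||W|$, and $|D|,|W|$ are independent $\chi_m$ variables. In that case $\mathbb E(|D||W|-m)^2\le2m$, because $(\mathbb E|D|)^2\ge m-1$. The left side of (7) is therefore at most
$$e^{-\xi}(\Lambda+\sqrt m)+|\Lambda-t'm|+t'\sqrt{2m}=o(\Lambda).$$
This proves (7), and hence $\mathbb E\langle D,W\rangle\ge(1-o(1))\Lambda$. Since $I(D;W)\le\xi$, Lemma 4.1 gives the claim for $\epsilon_p$.

**Jensen–Shannon leakage.** Let $\tau=\mathbb E\,\mathrm{TV}(P_{D|S},\gamma)$. A maximal coupling given $S$ yields $D^0\sim\gamma$, independent of $S$, such that $\mathcal E=\{D=D^0\}$ has probability $1-\tau$.

This time put $\overline W=\mathbb E[W\mid D,R,H,\mathbf 1_{\mathcal E}]$, and define $W'$ from it as before. The extra bit increases (4) by at most $\ln2$. Moreover, $\mathbb E[\mathbf 1_{\mathcal E}\langle D,W\rangle]=\mathbb E[\mathbf 1_{\mathcal E}\langle D,W'\rangle]$.

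Multiply (6) by $\mathbf 1_{\mathcal E}$. The first term vanishes, and the next two are bounded as before. For the last term,
$$\mathbb E\langle D^0,\Pi^\perp Z\rangle^2=\mathbb E|\Pi^\perp\widehat W|^2\le(\sqrt m+\epsilon_u)^2.$$
Together with (7), this gives
$$(1-\tau-o(1))\Lambda\le\mathbb E[\mathbf 1_{\mathcal E}\langle D,W\rangle]\le\sqrt m\,s(k,b+\xi+1)+\sqrt m\,\epsilon_u+\sqrt m+\epsilon_u .$$
Move $\tau\Lambda$ to the right and divide by $\sqrt m+1$. The claim follows because $\tau\sqrt{2\xi}\le2\sqrt\xi\,\epsilon_{\rm JS}$ by (1), and $1=o(\sqrt\xi)$. ∎

If $A$ is an arbitrary function of $S$, both proofs go through with $\overline W=W$. This proves the remark after Lemma 4.2.

## Appendix B. Analysis of the Mechanism

### B.1 Proof of Lemma 4.3

We may assume that $x$ is finite. Suppose first that $M'$ is nonsingular. Let $F(z)=\Pr(G_i\le z_i\text{ for all }i)$, and denote its partial derivatives by subscripts. For $i\ne j$ we have $F_{ij}\ge0$.

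The density $\phi$ of $G$ satisfies $\sum_jM'_{ij}\partial_j\phi(z)=-z_i\phi(z)$. Fix the $i$th coordinate at $z_i$ and integrate each other coordinate $l$ over $(-\infty,z_l]$. This gives
$$\sum_jM'_{ij}F_{ij}(z)=-z_iF_i(z). \tag{8}$$

Realize $W_i=\beta_i(1)$, where the $\beta_i$ are Brownian motions in $\mathbb R^m$ with cross-covariances $M_{ij}I_m$ per unit time. For $0\le t<1$ and $X\sim\gamma$, define the smooth function
$$h(t,w)=\Phi^{-1}\big(\Pr(w+\sqrt{1-t}\,X\notin B)\big).$$
Put $U_i=h(t,\beta_i(t))$ and $v_i=\nabla_w h(t,\beta_i(t))$. Then $U_i(0)=x$, and $\Phi(U_i)$ is a martingale that converges almost surely to $\mathbf 1\{W_i\notin B\}$ as $t\to1$. Since $\Phi(U_i)$ has no drift, Itô's formula gives
$$dU_i=\langle v_i,d\beta_i\rangle+\tfrac12U_i|v_i|^2\,dt .$$
By (8), twice the drift of $F(U)$ equals
$$\sum_iU_iF_i|v_i|^2+\sum_{i,j}M_{ij}F_{ij}\langle v_i,v_j\rangle=\sum_{i<j}F_{ij}\Big(2M_{ij}\langle v_i,v_j\rangle-M'_{ij}\big(|v_i|^2+|v_j|^2\big)\Big)\le0 .$$
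So $F(U)$ is a bounded supermartingale on $[0,1)$. If no $W_i$ lies in $B$, every $U_i$ tends to $+\infty$ and $F(U)\to1$. Fatou's lemma gives
$$\Pr(W_i\notin B\text{ for all }i)\le F(x,\dots,x),$$
which is the claim.

For general $M'$, apply this to $(1-\eta)M+\eta I$ and $(1-\eta)M'+\eta I$. The first matrix is realized by $W_i^\eta=\sqrt{1-\eta}\,W_i+\sqrt\eta\,X_i$, with independent $X_i\sim\gamma$. As $\eta\to0$, $\mathbf 1_B(W_i^\eta)\to\mathbf 1_B(W_i)$ in probability, by $L^2$-continuity of the Ornstein–Uhlenbeck semigroup. Since $\max_iG_i$ has no atoms, both sides of the inequality converge. ∎

### B.2 Placing the Update in a Random Affine Subspace

Let $\nu$ be the law of a pair $(X,Y)\in\mathbb R^m\times\mathbb R^{m\times n}$ with independent standard normal entries. Let $\nu_Y$ be its second marginal.

**Lemma B.1.** For every probability measure $P\le e^\xi\gamma$, there is a random tuple $(W,X,Y,\theta)$ such that

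- $W\sim P$ and $\theta\in\Theta$;
- $|\rho X+rY\theta-W|\le u$ almost surely;
- the law of $(X,Y)$ is at most $e^\ell\nu$.

*Proof.* **Step 1: $\Psi(x-u)/\bar\Phi(x)$ is nondecreasing in $x$.** Delete repeated variables among the $G_\theta$, so that ties have probability zero. Let $M'$ be the correlation matrix of the remaining ones. The density of their maximum at $y$ is
$$\Phi'(y)\sum_\theta\Pr\Big(G_{\theta'}-M'_{\theta\theta'}G_\theta\le(1-M'_{\theta\theta'})\,y\ \text{ for all }\theta'\Big),$$
because the residuals $G_{\theta'}-M'_{\theta\theta'}G_\theta$ are jointly independent of $G_\theta$. The sum is nondecreasing in $y$, so $\Psi/\bar\Phi$ is nondecreasing. Also, $\bar\Phi(x-u)/\bar\Phi(x)$ is nondecreasing because $\bar\Phi$ is log-concave. Multiplying the two ratios proves the claim.

**Step 2: a Hall condition.** Call $w$ *related* to $(X,Y)$ if $|\rho X+rY\theta-w|\le u$ for some $\theta\in\Theta$. This relation is closed. For an open set $B\subset\mathbb R^m$, let $N(B)$ be the set of pairs related to a point of $B$. We claim that
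$$P(B)\le e^\ell\,\nu(N(B)). \tag{9}$$

Write $\gamma(B)=\bar\Phi(x)$. By Gaussian isoperimetry [13], the $u$-neighborhood of $B$ has measure at least $\bar\Phi(x-u)$. Under $\nu$, the vectors $\rho X+rY\theta$ are standard Gaussian. With $a=\langle\theta,\theta'\rangle$, their correlations satisfy
$$|1-r^2+r^2a|\le1-r^2+r^2\,\frac{1+a^2}{2}=\mathbb E\,G_\theta G_{\theta'} .$$
Lemma 4.3 therefore gives $\nu(N(B))\ge\Psi(x-u)$.

If $x\le x_0$, then $e^\ell\Psi(x-u)\ge1$ by (2). If $x>x_0$, Step 1 gives
$$e^\ell\Psi(x-u)\ge\frac{\bar\Phi(x)}{\bar\Phi(x_0)}=e^\xi\gamma(B)\ge P(B).$$
This proves (9).

**Step 3: the coupling.** We use Strassen's theorem [22]. Two probability measures $\mu_1,\mu_2$ on Polish spaces have a coupling supported on a closed relation, provided $\mu_1(B)\le\mu_2(N(B))$ for every open $B$.

Add to $\mathbb R^m$ an isolated point $*$ that is related to every pair. By (9), the theorem applies to $\mu_1=e^{-\ell}P+(1-e^{-\ell})\delta_*$ and $\mu_2=\nu$. Condition the resulting coupling on its first coordinate being different from $*$, an event of probability $e^{-\ell}$. Finally, let $\theta$ be the first element of $\Theta$ that witnesses the relation. ∎

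The admissible laws of $(W,X,Y)$ form a nonempty weakly compact set, whose graph over $P$ is closed. The coupling can thus be chosen measurably in $P$.

### B.3 Proof of Lemma 4.4

It remains to convey $Y$ with a short header. Fix $d$, and let $\mathbb P$ be the law given by Lemma B.1 for $P=P_{W|D=d}$. Put $\widehat W=\rho X+rY\theta$ and $O=(\widehat W,\theta)$.

**Bounding the likelihood ratio.** Let $\mathbb Q$ be the law under which $(X,Y)\sim\nu$ and $\theta$ is independent and uniform on $\Theta$. Under $\mathbb Q$, $\widehat W$ has law $\gamma$ given $\theta$, and law $\mathcal N(rY\theta,\rho^2I_m)$ given $(Y,\theta)$. So $(O,Y)$ has density $e^{\imath}$ with respect to $\mathbb Q_O\otimes\nu_Y$, where
$$\imath=b_0+\tfrac12\langle\widehat W-X,\widehat W+X\rangle .$$

Under $\mathbb Q$, the two vectors in this inner product are independent, with covariances $2(1\mp\rho)I_m$. Hence $\imath-b_0$ is distributed as $r\langle X_1,X_2\rangle$, for independent $X_1,X_2\sim\gamma$. For $\lambda^2\le1/2$,
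$$\mathbb Ee^{\lambda\langle X_1,X_2\rangle}=(1-\lambda^2)^{-m/2}\le e^{m\lambda^2}.$$
Taking $\lambda=\sqrt{T/m}$ and using $r^2m\le2b_0$, we obtain
$$\mathbb Q\big(\imath>b_0+2\sqrt{2b_0T}\big)\le e^{-T}.$$

The $\mathbb P$-law of $(X,Y,\theta)$ has a density $f\le e^\ell|\Theta|=e^T/m$ with respect to $\mathbb Q$. So the event above has $\mathbb P$-probability at most $1/m$. Let $\bar f=d\mathbb P_O/d\mathbb Q_O$. Then $\mathbb P(\bar f(O)<1/m)\le1/m$.

Under $\mathbb P$, the conditional density of $Y$ given $O$, with respect to $\nu_Y$, is $L(O,Y)=e^{\imath}f/\bar f(O)$. Therefore
$$\mathbb P\big(L(O,Y)>L_*\big)\le\frac2m,\qquad\text{where }\ \ln L_*=b_0+2\sqrt{2b_0T}+T. \tag{10}$$

**The mechanism.** Let $J=\lceil m^2L_*\rceil$, which does not depend on $d$. The public randomness $R$ is a list of independent matrices $Y_1,\dots,Y_J\sim\nu_Y$. A client holding $(d,W)$ proceeds as follows.

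1. It draws $O=(\widehat W,\theta)$ from $\mathbb P(\cdot\mid W)$, independently of $R$, and computes $L_j=L(O,Y_j)$ for each $j$.
2. It selects index $j$ with probability $L_j/\max\{J,\sum_iL_i\}$. With the remaining probability it declares failure.
3. On success it uses $H=j$, $A=rY_j$ and $Z=\widehat W-rY_j\theta$, and encrypts $\theta$.
4. On failure it uses $H=0$, $A=I_m$ and $Z=0$, and encrypts $W$.

In both cases the distortion is at most $u$. A fixed-length code for $H$ has length at most $\ln(2(J+1))\le\ln L_*+2\ln m+2$. Since $\ln m\le T$, this is within the stated bound on $b$.

**Bounding the number of ciphertexts.** The failure probability is $\mathbb E(1-\frac1J\sum_jL_j)_+$. It can only increase if each $L_j$ is replaced by $L_j\mathbf 1\{L_j\le L_*\}$. Given $O$, these truncated variables are independent, with mean $\mathbb P(L\le L_*\mid O)$ and variance at most $L_*$. By (10), the failure probability is at most
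$$\frac2m+\sqrt{\frac{L_*}J}\le\frac3m .$$
Hence $k\le n+3$.

**Bounding the leakage.** Index $j$ is selected with probability at most $L_j/J$. Given $D=d$, the law of $(R,j,O)$ restricted to success is therefore dominated by the following probability law: $j$ is uniform, $(O,Y_j)$ has the $\mathbb P$-law of $(O,Y)$, and the other matrices are independent with law $\nu_Y$. Under this law, $(Z/\rho,Y_j)$ has the $\mathbb P$-law of $(X,Y)$, which is at most $e^\ell\nu$.

Let $Q_1$ be the law of a view in which $R$, a uniform index and $Z\sim\mathcal N(0,\rho^2I_m)$ are independent. Let $Q_0$ be the law of $(R,0,0)$. These laws have disjoint supports and do not depend on $d$. We have shown that
$$P_{S|D=d}\le e^\ell Q_1+Q_0 .$$
With $Q=(1-\frac1m)Q_1+\frac1mQ_0$, it follows that
$$I(D;S)\le\mathbb E\,\mathrm{KL}(P_{S|D}\|Q)\le\ell+\ln\frac m{m-1}+\frac3m\ln m\le\ell+\frac{2+3\ln m}{m}.\qquad∎$$

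## Appendix C. Trade-off between Privacy, Utility and Efficiency

### C.1 Proof of Theorem 4.5

For part 1, subadditivity gives
$$s(k,b+\xi+1)\le s(k,b)+\sqrt{2k(\xi+1)/m}=s(k,b)+o(\sqrt\xi).$$
Now apply Lemma 4.2.

For part 2, write $s=s(k,b)$ and $\omega=\frac\delta4\sqrt{2\xi}$. We construct a mechanism within the budgets $u,k,b$ such that
$$I(D;S)\le-\ln\bar\Phi(p-\omega)+o(1). \tag{11}$$
This suffices. If $p\le\omega/2$, the right side is $o(1)$. If $p>\omega/2$, the Gaussian tail estimate $\sqrt{-2\ln\bar\Phi(x)}\le x_++O(1)$ gives $\epsilon_p\le(p-\omega)_++O(1)\le p$.

**Case 1: $s\le2\omega$.** Apply Lemma B.1 to $P_{W|D=d}$ with $n=1$ and $r=0$. The client draws $X$ given $(d,W)$ and sends $Z=X$, with no header and no ciphertext. Then
$$I(D;S)\le\ell=-\ln\bar\Phi(x_0-u).$$
Since $x_0-u\le\sqrt{2\xi}-u\le p-2\omega$, (11) holds.

**Case 2: $s>2\omega$.** Then $k\ge s^2\to\infty$ and $kb\ge ms^2/2\ge\delta^2m\xi/4$. As $k=o(b)$, eventually $b\ge\frac\delta2\sqrt{m\xi}$. Hence
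$$\xi+k+\ln m=o(\min\{b,m\}).$$
Choose
$$\alpha=\delta/20,\qquad n=\lfloor k\rfloor-3,\qquad r^2=(1-\alpha)(1-e^{-2b/m}),$$
and let $\Theta$ be an $\alpha$-net of $\mathbb S^{n-1}$ with at most $(3/\alpha)^n$ points. Then $T=o(\min\{b,m\})$. Convexity of $-\ln(1-x)$ gives $b_0\le(1-\alpha)b$. So Lemma 4.4 applies, its mechanism meets the budgets, and $I(D;S)\le\ell+o(1)$.

It remains to bound $\ell$. Let $\Gamma_s=(\Gamma+\Gamma^\top)/2$. By the classical limit for the Gaussian orthogonal ensemble, $\lambda_{\max}(\Gamma_s)/\sqrt{2n}$ and $\|\Gamma_s\|/\sqrt{2n}$ tend to 1 in probability. Thus, with probability $1-o(1)$,
$$\max_{\theta\in\Theta}\theta^\top\Gamma\theta\ge\lambda_{\max}(\Gamma_s)-2\alpha\|\Gamma_s\|\ge(1-3\alpha)\sqrt{2n}.$$
Since $g$ is independent of $\Gamma$, (2) gives
$$e^{-\ell}\ge(1-o(1))\,\bar\Phi(y/\sigma),\qquad\text{where }\ y=\sqrt{2\xi}-u-(1-3\alpha)r\sqrt n .$$

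Eventually $(1-3\alpha)r\sqrt n\ge(1-5\alpha)s$. Also $(1-5\alpha)(1+\delta)\ge1+\delta/2$. The hypothesis on $p+u+s$ then yields $y\le p-2\omega$.

If $y\le0$, then $y/\sigma\le y$. If $y>0$, then $p>0$, so $b=o(m)$ and $\sigma\to1$. As $y\le\sqrt{2\xi}$, we then have $y/\sigma\le y+o(\sqrt\xi)$. In both cases $y/\sigma\le p-\omega$, which proves (11). ∎

### C.2 Proof of Theorem 4.6

By the inequality of arithmetic and geometric means,
$$s(k,b+\xi+1)\le\sqrt{\frac{2k(b+\xi+1)}m}\le\frac{ck+b+\xi+1}{\sqrt{2cm}}=\frac{\epsilon_e}{\sqrt{2cm}}+o(\sqrt\xi).$$
Part 1 follows from Lemma 4.2.

For part 2, we may decrease $E$ so that $E\le4\sqrt{cm\xi}$ while keeping the hypothesis. Take $b=E/2$ and $k=E/(2c)$. Then $b=o(m)$, $k=o(b)$, and
$$s(k,b)=(1-o(1))\frac{E}{\sqrt{2cm}}.$$
Apply part 2 of Theorem 4.5 with $\delta/2$. ∎

## Appendix D. Analysis of the Applications

**Proof of Theorem 5.1.** The values of $\epsilon_u$ are immediate. With $D^0$ as in (5),
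$$\mathbb E\langle D,Z\rangle=\mathbb E\langle D-D^0,Z\rangle\le\epsilon_p\,(\mathbb E|Z|^2)^{1/2}.$$
For randomization, $\mathbb E\langle D,Z\rangle=\mathbb E\langle D,W\rangle$ and $\mathbb E|Z|^2=(1+v)m$. For compression, the symmetry of the cone instance under permutations of coordinates gives $\mathbb E\langle D,Z\rangle=a\,\mathbb E\langle D,W\rangle$, while $\mathbb E|Z|^2=am$. Both bounds now follow from $\mathbb E\langle D,W\rangle\ge(1-o(1))\sqrt{2\xi m}$. ∎

**Proof of Theorem 5.2.** By Lemma 4.2, a lossless mechanism with $\epsilon_{\rm JS}\to0$ satisfies
$$k\,(b+\xi+1)\ge(1-o(1))\,m\xi. \tag{12}$$

In the first row, the subspace can be included in $R$, so we may take $b=0$. Then (12) gives $k\ge(1-o(1))m$, and full encryption attains $k=m$.

In the second row, replace the header by the number of selected basis vectors, followed by their positions. This cannot increase the leakage, and it gives $b\le(k+1)\ln(2m+2)$. By (12), either $k>m/2$ or
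$$k(k+1)\ln(2m+2)\ge\big(\tfrac12-o(1)\big)m\xi.$$
Either alternative implies the stated bound.

The third row is Theorem 4.5 with $p=u=0$ and $b=m\ln2$, for which $s(k,b)^2=3k/4$. The fourth row follows from the same theorem, using $s(k,b)\le\sqrt k$ for necessity and $b/m\to\infty$ for sufficiency. The last row is Theorem 4.6 with $p=u=0$. In these three rows we let $\delta$ tend to zero sufficiently slowly. ∎
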